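# Decomposition of KYP semidefinite programs: fixed-pole design in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In passivity enforcement, filter design and multi-objective control, a transfer matrix with prescribed stable poles is optimized subject to frequency-domain inequalities. The Kalman-Yakubovich-Popov (KYP) lemma turns such a problem into a large dense semidefinite program (SDP). We show that this SDP can be decomposed, and solved deterministically to accuracy $\epsilon$ in $n\,(m\log(n\kappa/\epsilon))^{O(1)}$ operations on real numbers. Here $n$ is the total number of poles, and $m$ bounds the number of channels and constraints. The parameter $\kappa$ bounds the size of the data, the poles and the solution, and the inverse distance of the poles from the imaginary axis. The proof has three parts.

- A feasible point of the dual SDP provides *coordinates* in which the frequency response is a sum of Cauchy kernels.
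- In these coordinates the problem is approximated by a *staircase* of small linear matrix inequalities (LMIs), ordered by frequency.
- A staircase SDP is solved by an *interior-point method* that revisits each stage only polylogarithmically often on average.

For fixed $m$ the operation count is optimal up to logarithmic factors. If the design variable is specified by a dense state-space realization, one preliminary matrix factorization is needed and is not included in the count.

## 1 Introduction

Many SDPs in systems and control contain the constraint

$$M-\begin{bmatrix}A^TP+PA&PB\\ B^TP&0\end{bmatrix}\ge 0, \tag{1}$$

where $M$ depends on the design variables and $P=P^T$ is auxiliary. Vandenberghe and Balakrishnan [20] studied (1) through SDP duality. They ended by asking whether duality could lead to decomposition methods for large control SDPs, as it does in linear programming. We give such a method.

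The problems of interest have $n$ states, few inputs, and a number of design variables proportional to $n$. Earlier algorithms fall into three groups.

- Interior-point methods that eliminate $P$ take $O(n^3)$ operations per iteration [1, 10, 21], with the usual bound of $O(\sqrt n\log(1/\epsilon))$ iterations. Fast matrix multiplication and amortization lower the exponent, but leave it above two [14]. These methods also allow arbitrary dense linear constraints, which we do not.
- For certain Toeplitz-structured problems there are proximal and interior-point methods with $O(n^2)$ operations per iteration [4, 12].
- Cutting-plane methods [22] separate $P$ from the design variables, and are suited to problems with few of the latter.

We know of no earlier method whose total cost is subquadratic in $n$ and polylogarithmic in $1/\epsilon$, even for projection on the cone of autocorrelation sequences.

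Our decomposition is approximate, and this cannot be avoided. Averkov [2] proved that the cone of nonnegative univariate polynomials of degree $2d$ has no exact description by finitely many LMIs of size $d$ or less, even with auxiliary variables. We show that for fixed $m$, LMIs of polylogarithmic size suffice once an error $\epsilon$ is allowed. Moreover, only polylogarithmically many variables need to pass from one LMI to the next.

## 2 Fixed-pole design

### 2.1 Definition

Let $\kappa\ge2$. We are given a list of $n$ poles $\lambda$, counted with multiplicity, that satisfy

$$|\lambda|\le\kappa,\qquad |\mathbf{Re}\,\lambda|\ge 1/\kappa. \tag{2}$$

The list has two self-conjugate parts, the *data poles* and the *design poles*. The design poles lie in the left half plane.

The variables are a vector $y\in\mathbf R^m$ and a row $g=(g_1,\dots,g_m)$ of strictly proper real rational functions. The row $g$ ranges over a *design space* of one of two types.

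- **Type I.** $g_k=b_k/a_k$, where $b_k$ is any real polynomial with $\deg b_k<\deg a_k$. The $a_k$ are real and monic, and their roots are given and together form the design poles.
- **Type II.** $g(s)=x^T(sI-A)^{-1}B$, where $x$ is any real vector. The pair $(A,B)$ is controllable, and the eigenvalues of $A$ are the design poles.

For $r=0,\dots,m$ define

$$\Phi_r(s)=F_{r0}(s)+\sum_{k=1}^m y_kF_{rk}(s)+\sum_{k=1}^m g_k(s)E_{rk}(s).$$

The data $F_{rk},E_{rk}$ are proper real rational $m\times m$ matrices of norm at most $\kappa$ on the imaginary axis. They are specified by their numerator coefficients over the common denominator formed from the data poles. The matrices $F_{00},\dots,F_{0m}$ are strictly proper. The problem is

$$\begin{array}{ll}\text{minimize}&J=c_0^Ty+\dfrac1\pi\displaystyle\int_0^\infty\|\Phi_0(j\omega)\|_F^2\,d\omega\\[2mm] \text{subject to}&\Phi_r(j\omega)+\Phi_r(j\omega)^*\ge0,\quad\omega\in I_r,\quad r=1,\dots,m,\end{array} \tag{3}$$

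where $\|c_0\|\le\kappa$ and the $I_r\subseteq[0,\infty)$ are closed intervals, possibly unbounded. Using one letter $m$ for all the small dimensions is only a matter of padding.

When $I_r=[0,\infty)$, the KYP lemma [18] expresses the $r$th constraint as an LMI (1) with at most $mn$ states. Other intervals are covered by the generalized KYP lemma [13].

### 2.2 Main result

We count operations on real numbers: arithmetic, comparisons, square roots and exponentials. Fix $0<\epsilon\le1/2$ and put

$$\ell=\log(nm\kappa/\epsilon).$$

A point $(y,g)$ is *$\kappa$-bounded* if $|y_k|\le\kappa$ and $|g_k(j\omega)|\le\kappa$ for all $k$ and $\omega$.

**Theorem 1** *Suppose (3) has a $\kappa$-bounded feasible point, and let $J^\star$ be the infimum of $J$ over such points. For a design space of type II, suppose also that the factorization (7) below is available. Then a deterministic algorithm computes, in $O(n\,m^{14}\ell^{18})$ operations, a vector $y$ and an element $g$ of the design space with*

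$$J\le J^\star+\epsilon,\qquad \Phi_r(j\omega)+\Phi_r(j\omega)^*\ge-\epsilon I\quad(\omega\in I_r,\ r=1,\dots,m).$$

The proof occupies §§3–5.

Remarks:

- Type I requires no preprocessing. For type II, (7) is obtained from one Lyapunov equation, one Cholesky factorization and one real Schur decomposition of a skew-symmetric matrix. It depends only on $(A,B)$.
- Poles may be repeated or clustered. The condition number of the controllability Gramian does not enter the bound.
- Strict feasibility is not assumed. If some $\kappa$-bounded point satisfies the constraints with margin $1/\kappa$, the output can be made exactly feasible. To do so, tighten the constraints by $\epsilon'I$ and apply the theorem with accuracy $\epsilon'$. Mixing with the strictly feasible point shows that the optimal value rises by at most $(nm\kappa)^{O(1)}\epsilon'$.

### 2.3 Examples

**The KYP inequality and passivity.** Consider (1) with $(A,B)$ controllable. A state feedback makes $A$ stable, and a shift of $P$ by the solution of a Lyapunov equation removes the leading block of $M$. Thus we can take

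$$M=\begin{bmatrix}0&C^T\\C&D+D^T\end{bmatrix},$$

with $(C,D)$ linear in the original $M$. By the KYP lemma, (1) is then feasible exactly when $G(j\omega)+G(j\omega)^*\ge0$ for all $\omega$, where $G(s)=C(sI-A)^{-1}B+D$.

The rows of $G-D$ form a variable of type II for a direct sum of copies of $(A,B)$. The decomposition of §4 therefore applies to every controllable KYP inequality. Minimizing the $H_2$ or $H_\infty$ distance from $G$ to a given model is the passivity enforcement problem (see [6]), an instance of (3). For pole-residue models with unrestricted residues it is of type I.

**Controller design.** In the Youla parametrization the closed loop is $H=T_1+T_2QT_3$. Let $Q$ have prescribed poles, as in [3]. The bound $\|H\|_\infty\le y$ is the constraint in (3) with

$$\Phi=\begin{bmatrix}yI/2&H\\0&yI/2\end{bmatrix}.$$

Hence (3) includes the minimization of an $H_2$ or $H_\infty$ norm subject to $H_\infty$ bounds.

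**FIR filters.** Under $z^{-1}=(1-s)/(1+s)$, the FIR filters $Q$ of order $d$ become the proper functions with denominator $(s+1)^d$. The conversion takes $O(d\log^2d)$ operations. The Euclidean norm of the filter coefficients is the $H_2$ norm of $\sqrt2\,Q/(1+s)$. This covers minimax filter design on a fixed number of bands.

It also covers the projection problem of [1]: minimize $\|x-\hat x\|^2$ subject to $x_0+2\sum_{k=1}^d x_k\cos k\theta\ge0$ for all $\theta$. Here $x_0$ is a scalar variable and $x_1,\dots,x_d$ define a filter. For $\|\hat x\|\le1$ we can take $\kappa=O(d)$, so the cost is $d\log^{O(1)}(d/\epsilon)$ with no further assumptions.

## 3 Coordinates from the dual problem

We call a number *moderate* if its magnitude is at most $(nm\kappa/\epsilon)^{O(1)}$, with an absolute exponent. We use two facts from fast polynomial arithmetic [9]. A sum of $n$ fractions of bounded degree can be put over a common denominator in $O(n\log^2n)$ operations. A polynomial of degree $O(n)$ can be evaluated at $N\ge n$ points in $O(N\log^2N)$ operations.

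### 3.1 Frequency bands

In the variable $\omega$ the poles are $p_i=-j\lambda_i$. Define

$$\mu(\zeta)=\sum_{i=1}^n\frac{|\mathbf{Im}\,p_i|}{|\zeta-p_i|^2}.$$

On the real line $\mu\le n\kappa$, and the integral of $\mu$ is $\pi n$.

**Lemma 1** *Let $\Omega\ge2n\kappa$ be moderate. In $O(n\ell^3)$ operations one can partition $[0,\Omega]$ into $O(n\ell)$ bands, each of length at least $1/(64n\kappa)$ and with $\int\mu\le1/4$ over it, so that the following holds. Let $f$ be a proper rational function with poles in the list $(p_i)$ and with $|f|\le\Gamma$ on the real line. Then $|f|\le e^8\Gamma$ on the disk of radius $16h$ around the center of any band of length $h$. Moreover,*

$$|f(\omega)-f(\infty)|\le112\,\Gamma n\kappa/\omega\qquad(\omega\ge2n\kappa). \tag{4}$$

To prove this, multiply $f$ by $(\zeta-p_i)/(\zeta-\bar p_i)$ for all $p_i$ in the upper half plane, and apply the maximum principle there. Do the same in the lower half plane. Since $|\zeta-\bar p|^2=|\zeta-p|^2+4\,\mathbf{Im}\,\zeta\;\mathbf{Im}\,p$, we obtain

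$$|f(\zeta)|\le\Gamma\exp\big(2|\mathbf{Im}\,\zeta|\,\mu(\zeta)\big). \tag{5}$$

For $|\zeta|\ge2n\kappa$ the exponent is at most 4, and the Schwarz lemma at infinity gives (4).

Now bisect $[0,\Omega]$ recursively. Stop at an interval of length $h$ and center $\omega_0$ when

$$\min_i|\omega_0-p_i|\ge32h,\qquad 16h\,\mu(\omega_0)\le1.$$

The first condition implies $\mu(\omega_0)/4\le\mu\le4\mu(\omega_0)$ on the disk of radius $16h$. The second condition then gives the bound on $\int\mu$ and, by (5), the bound on $f$.

Both conditions hold when $h\le1/(32n\kappa)$, so there are $O(\ell)$ levels. At each level the first condition fails for at most 65 intervals per pole. An interval that fails only the second has $\int\mu>1/64$. Thus $O(n)$ intervals are split at each level. They are found by one pass through the poles and one multipoint evaluation of $\mu$, which is rational on the real line. This proves the lemma.

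We also need an interpolation estimate. Let $f$ be analytic and bounded by $\Gamma'$ on the disk of radius $16h$ around the center of an interval of length $h$. Take $d$ nodes in the interval with $|\omega_a-\omega_b|\ge|a-b|h/(2d)$. Let $\hat f$ be the polynomial of degree less than $d$ that interpolates values within $\eta$ of $f(\omega_a)$. Then, on the interval,

$$|\hat f-f|\le4\Gamma'2^{-d}+11^d\eta. \tag{6}$$

Indeed, the Lebesgue constant is at most

$$\sum_{a=1}^d\frac{(2d)^{d-1}}{(a-1)!\,(d-a)!}=\frac{(4d)^{d-1}}{(d-1)!}\le11^d,$$

and the Taylor polynomial of degree $d-1$ has error at most $2\Gamma'32^{-d}$.

### 3.2 Cauchy form

A *Cauchy form* of the design space is a parametrization

$$g(s)=x^TW(s),\qquad W(s)=(sI-S)^{-1}\hat B\,\Theta(s),$$

by a real vector $x$ of dimension at most $n$, with the following properties.

- $S$ and $\hat B$ are real, and $S$ is skew-symmetric and block diagonal with blocks of size at most two.
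- The norms of $S$ and $\hat B$, and those of $\Theta$ and $W$ on the imaginary axis, are moderate.
- If $g$ is $\kappa$-bounded, then $x$ is moderate.
- $\Theta$ can be evaluated at $N\ge n$ imaginary points outside the spectrum of $S$ in $O(m^3N\log^2N)$ operations.

**Lemma 2** *Both types of design space have a Cauchy form. For type I it can be computed in $O(nm\ell^3)$ operations, and the $b_k$ can be recovered from $x$ within the same bound. For type II it is obtained from the factorization (7).*

We start with type II. The dual constraints associated with (1) are

$$Z\ge0,\qquad AZ_{11}+Z_{11}A^T+BZ_{12}^T+Z_{12}B^T=0.$$

Write the controllability Gramian as $UU^T$ with $U$ invertible. Put $\hat B=U^{-1}B$ and $V=\hat B^T/2$. Then $Z=[U^T\ V^T]^T[U^T\ V^T]$ satisfies the dual constraints. As in the proof of the KYP lemma in [20], this gives $AU+BV=US$ with $S$ skew-symmetric, *i.e.*,

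$$\hat A=U^{-1}AU=S-\tfrac12\hat B\hat B^T,\qquad\hat B=U^{-1}B. \tag{7}$$

After multiplying $U$ by an orthogonal matrix, we may assume that $S$ in (7) is block diagonal.

Let $W=(sI-\hat A)^{-1}\hat B$ and $\Theta=I-\frac12\hat B^TW$. Then $(sI-S)W=\hat B\Theta$, and

$$\Theta^{-1}=I+\tfrac12\hat B^T(sI-S)^{-1}\hat B.$$

The last formula gives the fast evaluation of $\Theta$.

From $\hat A+\hat A^T=-\hat B\hat B^T$ and (2) we get

$$\|\hat B\|_F^2=-2\,\mathbf{Tr}\,A\le2n\kappa,\qquad\|W(j\omega)\|_F^2=2\,\mathbf{Re}\,\mathbf{Tr}\,(j\omega I-A)^{-1}\le2n\kappa.$$

These inequalities also bound $\Theta$. In a complex Schur basis for $\hat A$, the strictly upper triangular parts of $\hat A$ and $-\hat B\hat B^T$ agree. Hence $\|S\|\le\|\hat A\|\le3n\kappa$. Finally, $(\hat A,\hat B)$ has Gramian $I$, so $\|x\|$ is the $H_2$ norm of $g$. By (4) it is moderate when $g$ is $\kappa$-bounded.

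Next consider type I. We treat one denominator $a$, of degree $q\ge1$, and take direct sums afterwards. Write

$$a(j\omega)=j^q|a(j\omega)|e^{-j\theta(\omega)},$$

where $\theta$ decreases from $q\pi$ at $-\infty$ to $0$ at $+\infty$. The derivative of $\theta$ is $-\mu_a$, where $\mu_a\le\mu$ is the part of $\mu$ due to the roots of $a$. The monic polynomial $\chi(s)=(a(s)+(-1)^qa(-s))/2$ satisfies

$$\chi(j\omega)=j^q|a(j\omega)|\cos\theta(\omega).$$

It therefore has $q$ simple zeros $j\omega_i$, placed symmetrically about the origin. With $\Delta=1/(n\kappa)$, the $\omega_i$ are at least $3\Delta$ apart. They satisfy $|\omega_i|\le2n\kappa$, because $\theta(\omega)\le n\kappa/(\omega-\kappa)$ for $\omega>\kappa$.

Each band of Lemma 1 contains at most one $\omega_i$, which is detected by the signs of $j^{-q}\chi(j\omega)$ at the endpoints. We bisect all these bands simultaneously. After $O(\ell)$ multipoint evaluations we have a symmetric set of approximations with $|\tilde\omega_i-\omega_i|\le\Delta/(10n)$. Define

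$$\Theta(s)=\frac{\prod_i(s-j\tilde\omega_i)}{a(s)}.$$

For each $\tilde\omega_i>0$, give $S$ the block $\left[\begin{smallmatrix}0&\tilde\omega_i\\-\tilde\omega_i&0\end{smallmatrix}\right]$ and $\hat B$ the block $(1,0)^T$. For a node at zero, use the blocks $0$ and $1$.

The identity $g/\Theta=x^T(sI-S)^{-1}\hat B$ is now a partial fraction expansion. So $g=x^TW$ parametrizes the design space exactly, although the nodes are approximate. The numerator of $g$ is recovered by summing the fractions. The entries of $x$ belonging to $\tilde\omega_i$ have magnitude at most $2|g(j\tilde\omega_i)/\Theta'(j\tilde\omega_i)|$.

It remains to check the bounds. For real $\omega$, let $\omega_i$ be the nearest zero. Then

$$\frac12\le\prod_{k\ne i}\frac{|\omega-\tilde\omega_k|}{|\omega-\omega_k|}\le2.$$

Consequently $|\Theta(j\omega)|/|\omega-\tilde\omega_i|$ is within a factor two of $|\cos\theta(\omega)|/|\omega-\omega_i|$, with limits taken where needed. The latter quotient is at most $\min\{n\kappa,1/|\omega-\omega_i|\}$. It follows that $|\Theta(j\omega)|\le4$, and that $|\Theta(j\omega)|/|\omega-\tilde\omega_k|\le4n\kappa$ for every $k$. This bounds $W$.

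At $\omega=\tilde\omega_i$, the same comparison and the mean value theorem give

$$|\Theta'(j\tilde\omega_i)|\ge\frac14\min_{|\omega|\le2n\kappa+1}\mu_a(\omega)\ge\frac1{64n^2\kappa^3}.$$

This bounds $x$ and completes the proof.

Remark: With exact nodes and suitable scaling, the scalar basis is the sampling basis of Clark [5].

## 4 Staircase SDPs

### 4.1 Definition

A *staircase SDP* of length $N$ and width $w$ is a problem

$$\begin{array}{ll}\text{minimize}&c^Tz\\ \text{subject to}&\mathcal F_i(z)\ge0,\quad i=1,\dots,N,\end{array} \tag{8}$$

in which each $\mathcal F_i$ is an affine real symmetric matrix of size at most $w$. Each scalar variable is *active* on an interval of consecutive stages $i$, and appears only in the LMIs of those stages. At most $w$ variables are active at any stage. Several constraints at one stage are combined block diagonally, and an equation is written as two inequalities.

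### 4.2 Decomposition along the frequency axis

**Theorem 2** *Given problem (3) and a Cauchy form of its design space, one can construct a staircase SDP with moderate coefficients and*

$$N=O(n\ell^2),\qquad w=O(m^3\ell^2),$$

*in $O(nm^9\ell^8)$ operations. Its variables $z$ include $(x,y)$, and there is a tolerance $\sigma>0$, with $1/\sigma$ moderate, for which the following hold.*

*(a) Every $\kappa$-bounded feasible point of (3) extends to a feasible $z$ with moderate entries and $c^Tz\le J+\epsilon/3$.*

*(b) If $\mathcal F_i(z)\ge-\sigma I$ for all $i$, then the corresponding $(y,g)$ satisfies $J\le c^Tz+\epsilon/3$ and $\Phi_r+\Phi_r^*\ge-\epsilon I$ on each $I_r$.*

We construct the SDP in five steps. Each parameter depends only on those chosen before it.

**Truncation.** Choose a moderate $R_0\ge1$ that bounds the entries of $(x,y)$ at all $\kappa$-bounded points. Include the constraints $|x_i|\le R_0$ and $|y_k|\le R_0$. All estimates below are for the larger box with bound $2R_0$. On this box, the entries of the $\Phi_r(j\omega)$ satisfy the hypotheses of Lemma 1 with a moderate $\Gamma$.

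By (4) there is a moderate $\Omega\ge2n\kappa$ such that

$$\|\Phi_r(j\omega)-\Phi_r(j\Omega)\|_F\le\frac\epsilon{20}\quad(\omega\ge\Omega),\qquad\int_\Omega^\infty\|\Phi_0\|_F^2\,d\omega\le\frac\epsilon{20}. \tag{9}$$

Replace $I_r$ by $I_r'=\{\min(\omega,\Omega):\omega\in I_r\}$, and put $\epsilon_1=\epsilon/(20\,\Omega\,(2m\Gamma+1))$.

**Sampling.** Partition $[0,\Omega]$ as in Lemma 1. Choose an even $d=O(\ell)$ with $4me^8\Gamma2^{-d}\le\epsilon_1/2$. The matrix $S^TS$ is diagonal, and we denote its diagonal entries by $t_i$.

Divide each band into $2d$ equal cells. In every second cell, select the midpoint of the largest gap left by the points $\sqrt{t_i}$. The resulting $d$ *sample frequencies* have the spacing required in (6). In a band of length $h$, each of them is at distance at least $h/(4d(n+1))$ from every $\sqrt{t_i}$. Hence $|t_i-\omega^2|\ge u_0$ at all sample frequencies, for some $u_0\le1$ with $1/u_0$ moderate.

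Since $(j\omega I-S)^{-1}=(S^TS-\omega^2I)^{-1}(S+j\omega I)$, we have

$$g(j\omega)=\left(\sum_i\frac{x_i\,o_i}{t_i-\omega^2}\right)\begin{bmatrix}I\\ j\omega I\end{bmatrix}\Theta(j\omega), \tag{10}$$

where $o_i$ is the $i$th row of $[\,S\hat B\ \ \hat B\,]$. Every sample depends on all of $x$. The next step removes this dense coupling.

**Recursions.** Let $0<\eta<1$, with $1/\eta$ moderate. There are $O(\ell^2)$ exponents $\tau_l>0$ and moderate real weights $\gamma_l$ such that

$$\Big|\frac1u-\sum_l\gamma_le^{-\tau_lu}\Big|\le\eta\qquad(u\ge u_0). \tag{11}$$

To see this, write $1/u=\int_0^\infty e^{-\tau u}d\tau$. The ranges $\tau<\eta/3$ and $\tau>3/(\eta u_0^2)$ each contribute at most $\eta/3$. Cover the remaining range by $O(\ell)$ consecutive intervals of the form $[a,17a/16]$. The disks required in (6) lie in the right half plane, where $|e^{-\tau u}|\le1$. Interpolating at $O(\ell)$ equally spaced nodes in each interval and integrating gives (11).

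Sort the $t_i$ and the squared sample frequencies into one sequence $u_1\le\dots\le u_N$. Its indices $v$ are the stages, so $N=O(n\ell^2)$. Put $e_v=x_io_i$ if stage $v$ comes from $t_i$, and $e_v=0$ otherwise. Introduce row vectors $\xi_{v,l},\xi'_{v,l}\in\mathbf R^{2m}$, constrained by

$$\begin{aligned}\xi_{v,l}&=e^{-\tau_l(u_v-u_{v-1})}\xi_{v-1,l}+e_v,&\xi_{1,l}&=e_1,\\ \xi'_{v,l}&=e^{-\tau_l(u_{v+1}-u_v)}\xi'_{v+1,l}+e_v,&\xi'_{N,l}&=e_N.\end{aligned} \tag{12}$$

At a sample stage, with $u_v=\omega^2$, introduce the real and imaginary parts of a row $\hat g_v$, constrained by

$$\hat g_v=\sum_l\gamma_l(\xi'_{v,l}-\xi_{v,l})\begin{bmatrix}I\\ j\omega I\end{bmatrix}\Theta(j\omega). \tag{13}$$

Suppose (12) and (13) hold entrywise to within $\sigma$. The multipliers in (12) lie in $(0,1]$, so each entry of $\xi$ and $\xi'$ is within $N\sigma$ of its exact value. Comparing with (10) and (11) gives

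$$\|\hat g_v-g(j\omega)\|\le K_1\eta+K_2\sigma,$$

where $K_1$ and $K_2$ are moderate and $K_1$ does not depend on $\eta$.

Substitute $\hat g_v$ for $g(j\omega)$ in $\Phi_r(j\omega)$, and interpolate on each band. This gives matrix polynomials $\hat\Phi_r(\omega)$ of degree less than $d$. They are affine in $y$ and in the $\hat g_v$ of that band. By (6) we can choose first $\eta$ and then $\sigma$, both with moderate reciprocals, so that

$$\|\hat\Phi_r(\omega)-\Phi_r(j\omega)\|_F\le\epsilon_1\quad\text{on every band}. \tag{14}$$

**Small LMIs.** For $r\ge1$, on each nonempty intersection of $I_r'$ with a band, we require

$$\hat\Phi_r+\hat\Phi_r^*+(\epsilon/4)I\ge0. \tag{15}$$

Parametrize the intersection affinely by $t\in[0,1]$. Replace the Hermitian matrix in (15) by its real symmetric form $X(t)$, of size $2m$.

We use the matrix Markov-Lukács theorem [7]. It states that a real symmetric matrix polynomial $X$ of degree at most $d-1$, with $d$ even, is positive semidefinite on $[0,1]$ if and only if

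$$X(t)=\Pi(t)^T\big(tY_1+(1-t)Y_2\big)\Pi(t),\qquad Y_1\ge0,\quad Y_2\ge0, \tag{16}$$

where $\Pi(t)=[\,I\ \ tI\ \cdots\ t^{d/2-1}I\,]^T$. We impose (16) by equating coefficients. The new variables $Y_1,Y_2$ have size $md$.

For each band, $\frac1\pi\int\|\hat\Phi_0\|_F^2$ is the squared norm of a real affine vector $\psi$ of dimension at most $2m^2d$. Introduce a scalar $\varrho$ with

$$\begin{bmatrix}\varrho&\psi^T\\ \psi&I\end{bmatrix}\ge0.$$

The objective $c^Tz$ is $c_0^Ty$ plus the sum of these scalars.

Place the constraints of each band at its last sample stage, and keep its $\hat g_v$ active until that stage. The vector $y$ is always active. The variable $x_i$ is active at the stage of $t_i$. The vectors $\xi_{v,l},\xi'_{v,l}$ are active only at $v$ and its neighbors. The recursions contribute $O(m\ell^2)$ to the width, and the band constraints contribute $O(m^3d^2)$.

All coefficients are moderate. They are obtained by multipoint evaluation of $\Theta$ and of the $O(m^4)$ data entries, followed by $O(w^3)$ operations per stage.

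**Verification.** By (9) and (14), the difference between $J$ and $c_0^Ty+\sum\|\psi\|^2$ is at most $\epsilon/10$ in magnitude. Likewise, $\Phi_r+\Phi_r^*$ at $\omega$ differs from $\hat\Phi_r+\hat\Phi_r^*$ at $\min(\omega,\Omega)$ by at most $\epsilon/5$.

For (a), solve (12) and (13) exactly and set $\varrho=\|\psi\|^2$. Then (15) holds, so $Y_1$ and $Y_2$ exist. To bound them, integrate the trace of (16) over $[1/4,3/4]$. The Gram matrix of the monomials on this interval is at least $e^{-O(d)}I$, as one sees by expanding in Legendre polynomials. Hence $Y_1$ and $Y_2$ are moderate.

For (b), the relaxed version of (16) gives $X(t)\ge-O(md)\sigma I$ on $[0,1]$. The relaxed LMI for $\varrho$ gives $\varrho\ge\|\psi\|^2-\sigma(1+\|\psi\|^2)$, and $\psi$ is moderate by (14). Both assertions follow after $\sigma$ is reduced by a moderate factor. This proves Theorem 2.

Remarks:

- Recursions like (12) are the basis of the one-dimensional fast multipole method of Yarvin and Rokhlin [23]. Compression of Cauchy matrices also underlies fast Toeplitz solvers [16]. Here the recursions serve as constraints, and frequency plays the part that time plays in a multistage program.
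- Polynomial interpolants combined with sums of squares were used for semi-infinite constraints in [17]. Applied band by band, that idea gives small LMIs, but each of them still depends on all of $x$. The staircase structure comes from (7) and (12).

## 5 Solving the staircase SDP

**Theorem 3** *Suppose the coefficients of (8) have magnitude at most $R\ge2$, and (8) has a feasible point $z^\circ$ with $\|z^\circ\|_\infty\le R$. Let $0<\sigma\le1/2$ and $\Lambda=\log(NwR/\sigma)$. A deterministic algorithm finds, in $O(Nw^{4.5}\Lambda^7)$ operations, a point with $\mathcal F_i(z)\ge-\sigma I$ for all $i$ and $c^Tz\le c^Tz^\circ+\sigma$ for every such $z^\circ$.*

Randomized algorithms with bounds of this kind are known for linear and semidefinite programs of small treewidth [8, 11]. We give a complete deterministic proof. It borrows the elimination tree from [8] and the dyadic update schedule from [15]. We replace the potential function of those methods by an explicit schedule for canceling errors, and random sketches by exact quadratic forms.

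### 5.1 Barriers

Add a variable $s$, active at all stages, and put $s_0=wR+1$. Replace stage $i$ by the constraints

$$\mathcal F_i(z)+sI\ge0,\qquad0\le s\le2s_0,\qquad|z_k|\le R\ \text{ for the original variables active at } i.$$

Add $(1+2R\|c\|_1/\sigma)s$ to the objective. Comparison with $(z^\circ,0)$ shows that a feasible point within $\sigma$ of the new optimum has $s\le\sigma$ and satisfies the theorem. The point $z=0$, $s=s_0$ is strictly feasible.

From now on $z$, $c$ and $\mathcal F_i$ refer to this enlarged problem. Its LMIs have size at most $\nu=3w+2$. We write $z^i$ for the vector of variables active at stage $i$, and put $\phi_i(z^i)=-\log\det\mathcal F_i(z)$.

Each stage keeps a strictly feasible *reference point* $\bar z^i$. Let $H_i=\nabla^2\phi_i(\bar z^i)$, let $\|\cdot\|_i$ be the associated norm, and let $\|\cdot\|_i^*$ be its dual. We use the following standard properties of this self-concordant barrier [19]. First, $\|\nabla\phi_i(\bar z^i)\|_i^*\le\sqrt\nu$. Second, if $\|z^i-\bar z^i\|_i\le\delta<1$, then $z^i$ is strictly feasible, the dual norm at $z^i$ is at most $\|\cdot\|_i^*/(1-\delta)$, and

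$$\|\nabla\phi_i(z^i)-\nabla\phi_i(\bar z^i)-H_i(z^i-\bar z^i)\|_i^*\le\delta^2/(1-\delta). \tag{17}$$

In sums over stages, vectors and matrices are padded with zeros. The bound constraints give $H=\sum_iH_i\ge s_0^{-2}I$. By the Cauchy-Schwarz inequality,

$$\Big\|\sum_iv_i\Big\|_H^*\le\Big(\sum_i(\|v_i\|_i^*)^2\Big)^{1/2}. \tag{18}$$

### 5.2 The algorithm

The algorithm takes $T<2^L$ steps and uses the parameters

$$\alpha=\frac1{36L^3},\qquad\delta=3L\alpha,\qquad\beta=2\delta^2.$$

Note that $L\beta=\alpha/2$ and $\delta\le1/12$. For $0\le l<L$, a *window of level $l$* is a set of steps $\{a2^l+1,\dots,(a+1)2^l\}$ with $a$ a nonnegative integer.

Each stage holds one *correction* $\rho_{il}$ for each level. It equals a *rate* $r_{il}$ times the number of steps left in the current window of level $l$. The model gradient of stage $i$ is

$$f_i(z)=\nabla\phi_i(\bar z^i)+H_i(z^i-\bar z^i)+\sum_l\rho_{il}.$$

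The iterate $z(\tau)$ after step $\tau$ is defined by the linear system

$$c(\tau)+\sum_if_i(z)=0. \tag{19}$$

Initially the reference points come from the strictly feasible point of §5.1, the rates are zero, and $c(0)=-\sum_i\nabla\phi_i(\bar z^i)$.

The vectors $c(\tau)$ follow a fixed schedule. We halve $c(0)$ repeatedly until its Euclidean norm is at most $\alpha/(4s_0)$. In one step we then replace it by the multiple $tc$, $t>0$, of Euclidean norm $\alpha/(4s_0)$. Finally we double $t$ until $t\ge2N\nu/\sigma$. Each halving or doubling is divided into $\lceil4\sqrt{N\nu}/\alpha\rceil$ equal steps. There are $O(\Lambda)$ halvings and doublings, so we can take $L=O(\Lambda)$ and $T=O(\sqrt{Nw}\,\Lambda^4)$.

Step $\tau$ consists of three operations.

1. Advance to $c(\tau)$, and subtract each rate from its correction. This determines $z(\tau)$.
2. For each level $l$ whose window ends at $\tau$, the corrections of that level are now zero. Set its rates to zero. *Flag* stage $i$ at level $l$ if its reference point was not reset between any two steps of this window and $\|z^i(\tau)-z^i(\tau-2^l)\|_i\ge\alpha$.
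3. *Refresh* each flagged stage once, using one level $l$ at which it was flagged. Reset $\bar z^i$ to $z^i(\tau)$ and recompute $H_i$. Multiply the other corrections and rates of the stage by $1-\delta$. Choose $\rho_{il}$ so that $f_i(z(\tau))$ keeps its value, and set $r_{il}=2^{-l}\rho_{il}$.

A refresh does not move the solution of (19). Its linearization error is canceled gradually during the next window of level $l$.

**Lemma 3** *The following hold throughout the algorithm.*

*(i) Each step has length at most $\alpha$ in the norm $\|\cdot\|_H$.*

*(ii) $\|z^i-\bar z^i\|_i\le\delta$ for all $i$.*

*(iii) For each $l$, at most $4^l$ of the rates $r_{il}$ are nonzero, and $\|r_{il}\|_i^*\le2^{-l}\beta$.*

We argue by induction on the steps. Properties (ii) and (iii) imply

$$\|f_i(z)-\nabla\phi_i(\bar z^i)\|_i^*\le\delta+L\beta\le1/2. \tag{20}$$

By (18) and (19), $\|c(\tau-1)\|_H^*\le2\sqrt{N\nu}$ at the start of step $\tau$. A step of a halving or doubling therefore changes this vector by at most $\alpha/2$ in the dual norm. The same holds for the switching step, because $H\ge s_0^{-2}I$. By (iii) and (18), the corrections of each level change the left side of (19) by at most $\beta$. The step length is thus at most $\alpha/2+L\beta=\alpha$, which is (i).

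The steps since the last refresh of stage $i$ (or since the start), excluding the current step, form a union of at most $2L$ disjoint windows. The stage was not flagged at the end of any of them. Its total displacement is therefore at most $(2L+1)\alpha\le\delta$, which is (ii).

The stages flagged at level $l$ kept their norms during the window. By (i) and the triangle inequality, the sum of their squared displacements is at most $(2^l\alpha)^2$. Hence there are at most $4^l$ of them.

At a refresh, the factor $1-\delta$ compensates for the change of norm in the old rates. The new correction is the linearization error plus $\delta$ times the sum of the old corrections. By (17), its new dual norm is at most

$$\frac1{1-\delta}\Big(\frac{\delta^2}{1-\delta}+\delta L\beta\Big)\le\frac{12}{11}\Big(\frac{12}{11}+\frac16\Big)\delta^2\le\beta.$$

This proves (iii) and the lemma.

The final iterate is feasible by (ii). We bound its suboptimality by constructing a dual solution. Write $\bar{\mathcal F}_i$ for the value of $\mathcal F_i$ at its reference point. By (20) there is a symmetric $\Xi_i$ with $\|\Xi_i\|_F\le1/2$ such that

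$$Z_i=\bar{\mathcal F}_i^{-1/2}(I-\Xi_i)\bar{\mathcal F}_i^{-1/2}\ge0$$

satisfies $f_i(z)^T(z'-z)=-\mathbf{Tr}\,Z_i(\mathcal F_i(z')-\mathcal F_i(z))$ for all $z'$. If $z'$ is feasible, (19) gives

$$t\,c^T(z-z')\le\sum_i\mathbf{Tr}\,Z_i\mathcal F_i(z)\le\tfrac32(1+\delta)N\nu\le2N\nu.$$

Thus $z$ is within $\sigma$ of optimal.

### 5.3 Operation count

Writing down $z(\tau)$ at every step would cost at least $NT$ operations. We represent it implicitly instead.

Level $l$ has at most $T2^{-l}$ complete windows, and each causes at most $\min\{N,4^l\}\le2^l\sqrt N$ refreshes. The total number of refreshes is therefore at most $LT\sqrt N$.

Assign each coordinate of $c(\tau)$ to one stage where it is active. Then (19) is the optimality condition for minimizing

$$\sum_i\Big(\tfrac12(z^i)^TH_iz^i+(a_i+\tau b_i)^Tz^i\Big),$$

for suitable vectors $a_i,b_i$. The coefficients $(H_i,a_i,b_i)$ change only at a refresh, at the expiry of a nonzero rate, or when $c(\tau)$ changes slope. We call such a change at one stage an *event*. The number of events is

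$$O(LT\sqrt N+N\Lambda)=O(N\sqrt w\,\Lambda^5).$$

Build a balanced binary tree whose nodes are intervals of stages. The *boundary variables* of a node are those active both inside and outside its interval. Each of them is active at an end of the interval, so there are $O(w)$ of them. Minimize the terms belonging to the node over the variables active only inside it. The minimizer is affine in the boundary variables and $\tau$. At the node we store

- the minimum value, as a quadratic function of the boundary variables and $\tau$;
- the affine map giving the boundary variables of the children (at a leaf, giving $z^i$);
- the sum of $\|\Delta z^i\|_i^2$ over the interval, as a quadratic form in the increments of the boundary variables and of $\tau$.

These data are computed from those of the children in $O(w^3)$ operations, by a Schur complement and a substitution. An event changes one path from a leaf to the root. We write new copies of the nodes on this path, so that earlier versions of the tree remain available. Any $z^i(\tau)$ can be read by descending one path. Including the evaluation of the barrier Hessian, an event costs $O(w^4\Lambda)$ operations.

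It remains to find the flagged stages at the end of a window of level $l$. Descend simultaneously through the versions of the tree from the start and the end of the window, computing the old and new boundary variables. Always expand a node that has had an event in between. At any other node, evaluate the stored sum of squared displacements, and expand the node only if the sum is at least $\alpha^2$. Every flagged leaf is reached, and the flagging condition is tested there directly.

Nodes at a fixed depth are disjoint. By Lemma 3(i), the sums at those without events add up to at most $4^l\alpha^2$. So at most $\min\{N,4^l\}$ of them are expanded at each depth. Each event accounts for $O(\Lambda)$ further nodes at each level. Summed over all windows and levels, the searches visit $O(N\sqrt w\,\Lambda^7)$ nodes, at $O(w^2)$ operations each.

Together with the cost of the events and one final pass to write down $z$, this proves Theorem 3.

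### 5.4 Proof of Theorem 1

Construct a Cauchy form by Lemma 2 and the staircase SDP by Theorem 2. Apply Theorem 3 with tolerance $\min\{\sigma,\epsilon/3\}$, and with a moderate $R$ that bounds the coefficients and the extensions in Theorem 2(a).

By Theorem 2(a), the computed point has $c^Tz\le J^\star+2\epsilon/3$. Theorem 2(b) then gives the required bounds on $J$ and on the constraints. The row $g=x^TW$ belongs to the design space exactly.

Since $N=O(n\ell^2)$, $w=O(m^3\ell^2)$ and $\Lambda=O(\ell)$, the total cost is $O(n\,m^{13.5}\ell^{18})$. This proves Theorem 1.

## 6 Conclusions and limits of the method

A dual feasible point of a controllable KYP inequality determines a set of frequencies, and these frequencies order the design variables. In that order the inequality is approximated, to any accuracy, by a chain of small LMIs. This gives a decomposition of the kind asked for in [20]. For fixed-pole design with a bounded number of channels and constraints, the cost of solving the SDP is within logarithmic factors of the cost of reading its data.

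Three limitations should be kept in mind.

– The bound counts exact real operations. We have not analyzed rounding errors, optimized the exponents, or tested an implementation.

– The decomposition applies to any controllable KYP inequality, but the nearly linear running time needs the rest of the problem to have the form (3). It does not cover a large set of arbitrary linear constraints on the coefficients of $g$.

– The algorithm returns the design variables and does not form the matrix $P$ in (1), which has order $n^2$ entries.
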